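# Black Box Teaching with Weighted Examples Competes with the Best Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Machine Teaching with a black box learner, a Teacher searches for a small training set by interacting with a Learner whose hypothesis class it does not know. For noisy data, the guarantee of [Cicalese et al., ICML 2020] covers only classification, and its cost exceeds the number of errors of the best hypothesis. We let the Teacher weight and withdraw examples and aim at near-optimal loss. In this model we give one algorithm for every nonnegative loss and every class.

Let $s_\varepsilon$ be the least expected size of an independent importance sample, designed with full knowledge of the class, whose worst relative underestimate of a hypothesis's loss is at most $\varepsilon$ in expectation. Our Teacher is given only $\varepsilon$ and sees only the per-example losses of the returned hypotheses. With probability $0.99$ it leads any loss-minimizing Learner to within a factor $1+O(\varepsilon)$ of the optimal loss. It sends $O(\varepsilon^{-2}s_\varepsilon\log(s_\varepsilon/\varepsilon))$ distinct examples in expectation, with no further dependence on the noise, the dataset or the class. The proof rests on a contraction inequality for random functions. We also show that $\Omega(s_\varepsilon/\varepsilon)$ examples can be necessary, and that a nearly quadratic number can be necessary if examples are unweighted and cannot be withdrawn.

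## 1 Introduction

A Teacher that knows its Learner can often replace a large dataset by a few well-chosen examples [11, 12]. Dasgupta, Hsu, Poulis and Zhu [8] showed that interaction can substitute for this knowledge. Suppose there are $m$ examples and $n$ hypotheses, one of which is always correct. Their Teacher, which does not know the class, sends $O(\mathcal{TS}\log m\log n)$ examples, where $\mathcal{TS}$ is the size of the smallest teaching set.

Cicalese, Filho, Laber and Molinaro [6] treated the non-realizable case, where the best hypothesis makes $k$ errors. They teach that hypothesis with $O(\mathcal{TS}_k\log m\log(m+n))$ examples. Here $\mathcal{TS}_k$ is the size of the smallest set that contains $k+1$ errors of every worse hypothesis. Since $\mathcal{TS}_k>k$ whenever a worse hypothesis exists, this bound exceeds the size of the dataset at any constant noise rate, even for thresholds on a line. It also does not cover regression, clustering, or learners that minimize their loss only approximately.

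For many of these problems, small training sets are known to exist at every noise level. They are obtained by importance sampling, with probabilities derived from the structure of the class [3, 10, 20]. A black box Teacher cannot compute these probabilities. We show that it can still compete with every choice of them.

### 1.1 Notation and Model

There is a set $\mathcal X$ of $m$ examples and a possibly infinite class $\mathcal H$. Each $h\in\mathcal H$ has a loss vector $\ell_h\in[0,\infty)^{\mathcal X}$ and a total loss $L(h)=\sum_e\ell_h(e)$. We assume that some $\tilde h\in\mathcal H$ attains the minimum total loss $\mathrm{OPT}$. In *classification*, $\ell_h$ is the indicator of the set $wrong(h)$ of examples that $h$ mislabels.

Each round proceeds as follows.

**Teacher:** sends a weighted training set $w\in[0,\infty)^{\mathcal X}$, which replaces the previous one.

**Learner:** returns some $h\in\mathcal H$ with $\langle w,\ell_h\rangle\le\beta\inf_{g\in\mathcal H}\langle w,\ell_g\rangle$.

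Here $\beta\ge1$, and the Learner is *exact* if $\beta=1$. The Learner is otherwise adversarial. It may remember earlier rounds and know the Teacher's algorithm, but it does not see the Teacher's coins. The Teacher observes $\ell_h$ and knows neither $\mathcal H$ nor $\beta$.

At the end, the Teacher outputs one of the returned hypotheses together with the training set that produced it. The *number of examples sent* is the number of distinct examples that ever receive positive weight. The main protocol of [6, 8] is more restrictive, since there examples are unweighted and stay in the training set forever.

We now define our benchmark. Write $x_+=\max\{x,0\}$ and $|p|=\sum_e p_e$. For $L(h)>0$ let $f_h=\ell_h/L(h)$, and let $\mathcal K$ be the closed convex hull of $0$ and all the $f_h$. The worst relative underestimate made by the weights $w$ is

$$\mathrm{gap}(w)=\sup_h\big(1-\langle w,f_h\rangle\big)_+=\max_{v\in\mathcal K}\langle \mathbf 1-w,v\rangle .$$

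This function is convex and nonincreasing, and it takes values in $[0,1]$.

For $p\in(0,1]^{\mathcal X}$, let $B^p$ be the importance sample with probabilities $p$. Its coordinates are independent, and $B^p_e$ equals $1/p_e$ with probability $p_e$ and $0$ otherwise. Call $p$ *$\varepsilon$-safe* if $\mathbb E\,\mathrm{gap}(B^p)\le\varepsilon$. The *sampling number* of the instance is

$$s_\varepsilon=\max\big\{1,\ \inf\{|p| : p\text{ is }\varepsilon\text{-safe}\}\big\}.$$

Safety is one-sided. In contrast, an $\varepsilon$-coreset must preserve every loss within a factor $1\pm\varepsilon$.

### 1.2 Contributions and Related Work

Our main result is a Teacher that, given only $\varepsilon\le1/30$, obtains a hypothesis of loss at most $(1+30\varepsilon)\beta\,\mathrm{OPT}$ with probability $0.99$. It sends

$$O\big(\varepsilon^{-2}s_\varepsilon\log(s_\varepsilon/\varepsilon)\big)$$

examples in expectation (Theorems 1 and 2). The algorithm is simple: it raises the sampling probability of each example in proportion to the current hypothesis's loss on it, and occasionally redraws the sample.

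Thus a proof that good sampling probabilities exist, constructive or not, gives a black box teaching bound. For fixed $\varepsilon$, the same Teacher sends $\tilde O(d)$ examples for least squares with $d$ hidden features and $\tilde O(K)$ for $K$-means. For classification it sends $r\,\mathrm{polylog}\,m$ examples, where $r$ is the size of the largest non-redundant set of examples (Theorem 3). None of these bounds grows with $\mathrm{OPT}$.

Theorem 4 shows that three features of the result are needed:

- An overhead of $1/\varepsilon$ over $s_\varepsilon$ is unavoidable.
- The sampling number cannot be replaced by the size of the smallest coreset.
- No near-linear bound holds in the protocol of [6, 8].

Our bound and those of [6, 8] are incomparable. They teach an exactly optimal hypothesis without weights, and $\mathcal{TS}$ can be much smaller than $s_\varepsilon$. Their method is a reduction to online set cover. For that problem the factor $\log m\log n$ is now known to be nearly optimal even with unlimited computation [16], and the improvements in [4] need bounded VC dimension or further structure.

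Sampling in proportion to the current loss is an old idea [2, 9, 19], as is reweighting around a solver [7]. Our random thresholds are adapted from [8]. The closest general method is AutoCoreset [17], which also alternates between training on a subset and inspecting the resulting losses. Its guarantee covers the convex hull of the loss vectors already seen, and so does not bound the loss relative to $\mathrm{OPT}$.

As [6] emphasized, the main difficulty is that the Learner's answers depend on the sample. Both [6] and the theory of adversarially robust sampling [1] handle this at the price of $\log n$ or the Littlestone dimension. We instead compare the adaptive process directly with a non-adaptive sample. The tool is Lemma 1, which extends the contraction inequality of Ledoux and Talagrand [15] in its expectation form. It follows their coordinate-by-coordinate scheme, with a one-dimensional step in the spirit of [18].

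## 2 Teaching with Arbitrary Losses

The algorithm $\mathcal A_{\rm loss}$ (Figure 1) keeps a *rate* $q_e$ for each example. Given $U_e$ uniform on $(0,1)$, the weight of $e$ at rate $u$ is

$$Y_e(u)=\begin{cases}1&\text{if }u\ge1/2,\\ 1/u&\text{if }U_e\le u<1/2,\\ 0&\text{otherwise.}\end{cases}$$

Thus $e$ enters the training set when its rate reaches the threshold $\theta_e=\min\{U_e,1/2\}$, and its weight is nonincreasing from then on. For every fixed $u>0$ we have $\mathbb E\,Y_e(u)=1$.

> **Algorithm $\mathcal A_{\rm loss}$**
>
> **Input:** Examples $\mathcal X$, total time $T$, number of phases $M$
>
> 1. Set $q=0$ and $\Delta=T/M$.
> 2. In each of $M$ phases, draw fresh independent $U_e$ for all $e$. Then repeat the following round until the phase has used $\Delta$ units of time:
>    - **(Training)** Send the weights $w_e=Y_e(q_e)$ and receive $h$. If $L(h)=0$, stop and return $h$.
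>    - **(Rate update)** Increase every $q_e$ at speed $f_h(e)$, until a new example reaches its threshold or the phase runs out of time.
> 3. Return the received hypothesis of smallest total loss.

*Figure 1: Teacher's algorithm for an arbitrary nonnegative loss.*

The total rate $|q|$ always equals the elapsed time. Each round takes the Teacher $O(m)$ arithmetic operations.

**Theorem 1.** *Let $\varepsilon,\delta>0$ with $\varepsilon+\delta<1$. Suppose that*

$$T\ge \frac{16s_\varepsilon}{\delta}\qquad\text{and}\qquad M\ge\frac{48}{\delta}\Big(1+2\ln\big(1+2T/\delta\big)\Big).$$

*In the model of Section 1.1, with probability at least $3/4$, $\mathcal A_{\rm loss}$ returns a hypothesis of loss at most $\beta\,\mathrm{OPT}/(1-\varepsilon-\delta)$. For all $T$ and $M$, in expectation it sends at most $4TM$ examples and uses at most $4T+M$ rounds.*

The intuition is as follows. Fix a safe $p$. A hypothesis that looks much better on the sample than it really is should have part of its loss on examples with $q_e<p_e$. The update raises these rates, and the total increase that can take place below $p$ is $|p|$.

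This reasoning treats the sample as independent of the rates, which it is not. Redrawing the sample in every round would restore independence, but would cost about $T^2$ examples. With reuse, two things can go wrong. Bad hypotheses may be undercharged even where $q_e\ge p_e$, and $\tilde h$ may be overcharged, so that the Learner never returns it. Sections 2.1 and 2.2 deal with these in turn.

Probabilities and expectations about a phase are conditional on everything before it. We write $a$ and $b$ for the rates at its start and end.

### 2.1 The Learner Does Not Overfit on Average

Our main technical lemma compares sums of random functions with random linear functions.

**Lemma 1 (Contraction for random functions).** *Let $\mathcal C\subset[0,\infty)^{\mathcal X}$ be compact. Let $(Z_e(u))_{u\ge0}$ be bounded, jointly measurable processes, independent across $e$. Let $Z_e^*$ be independent bounded random variables. Suppose that for all $e$, $u$ and $c\in\mathbb R$,*

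$$\mathbb E Z_e(u)=\mathbb E Z_e^*=0\qquad\text{and}\qquad\mathbb E(Z_e(u)-c)_+\le\mathbb E(Z_e^*-c)_+ .$$

*Then*

$$\mathbb E\max_{v\in\mathcal C}\sum_e\int_0^{v_e}Z_e(u)\,du\ \le\ \mathbb E\max_{v\in\mathcal C}\sum_e v_eZ_e^* .$$

The dependence between $Z_e(u)$ and $Z_e(u')$ may be arbitrary.

*Proof.* Both sums are uniformly Lipschitz in $v$, so we may assume that $\mathcal C$ is finite. Take the $Z_e^*$ independent of the processes, and replace the integrals by linear terms one coordinate at a time. After conditioning on the other coordinates, it suffices to prove

$$\mathbb E\max_{x\in F}\Big[G(x)+\int_0^xZ(u)\,du\Big]\le\mathbb E\max_{x\in F}\big[G(x)+xZ^*\big]\tag{1}$$

for every finite $F\subset[0,\infty)$ and every $G:F\to\mathbb R$.

Let $x_0=\min F$ and $x_1=\max F$. Let $\hat G$ be the least concave function on $[x_0,x_1]$ with $\hat G\ge G$ on $F$. Write $\hat G(x)=\hat G(x_0)-\int_{x_0}^xc(u)\,du$, where $c$ is nondecreasing. The maximum on the left of (1) is at most

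$$\hat G(x_0)+\int_0^{x_0}Z(u)\,du+\int_{x_0}^{x_1}(Z(u)-c(u))_+\,du .$$

The maximum on the right is unchanged if we replace $G$ by $\hat G$ and $F$ by $[x_0,x_1]$. Since $Z^*-c(u)$ is nonincreasing in $u$, this maximum equals

$$\hat G(x_0)+x_0Z^*+\int_{x_0}^{x_1}(Z^*-c(u))_+\,du .$$

In both expressions the middle term has mean zero. The expectations of the last terms are ordered by assumption, separately for each $u$. This proves (1). □

Suppose that round $t$ of a phase has weights $w^t$, returned hypothesis $h_t$ and duration $\tau_t$. A final round with $L(h_t)=0$ is omitted. The *deficit* of the phase is

$$D=\frac1\Delta\sum_t\tau_t\big(1-\langle w^t,f_{h_t}\rangle\big).$$

A single term can be large, because the Learner steers the rates. The sum, however, telescopes into an expression that depends on the Learner only through the final rates.

**Lemma 2.** *Let $p$ be $\varepsilon$-safe. Each phase has random variables $P\ge0$ and $S\in[0,1]$ such that $D_+\le P+S$ and $\mathbb ES\le\varepsilon$. The variables $P$ of all phases sum to at most $|p|M/T$.*

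*Proof.* Suppose that round $t$ raises $q_e$ from $x$ to $x'=x+\tau_tf_{h_t}(e)$. We claim that $Y_e(u)\le w_e^t$ for all $u\in[x,x')$. If $x\ge\theta_e$, this holds because $Y_e$ is nonincreasing there. If $x<\theta_e$, then $x'\le\theta_e$ by the rule that ends the round, so both sides are zero. Hence

$$\tau_tf_{h_t}(e)(1-w^t_e)\le\int_x^{x'}(1-Y_e(u))\,du.$$

Summing over $e$ and $t$ gives

$$\Delta D\le\sum_e\int_{a_e}^{b_e}(1-Y_e(u))\,du.\tag{2}$$

We split each integral at $p_e$. Below $p_e$ we bound the integrand by $1$. These parts contribute at most $\Delta P$, where

$$P=\frac1\Delta\sum_e\big(\min\{b_e,p_e\}-\min\{a_e,p_e\}\big).$$

Over all phases, these variables sum to at most $|p|/\Delta=|p|M/T$.

For the remaining parts, define

$$Z_e(u)=\big(1-Y_e(a_e+u)\big)\,\mathbf 1[a_e+u\ge p_e],\qquad S=\frac1\Delta\max_{v\in\Delta\mathcal K}\sum_e\int_0^{v_e}Z_e(u)\,du .$$

The vector $b-a=\sum_t\tau_tf_{h_t}$ lies in $\Delta\mathcal K$, so (2) gives $D\le P+S$. We have $S\ge0$ because $0\in\mathcal K$, and $S\le1$ because $Z_e\le1$.

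The process $Z_e$ depends only on $U_e$. Each $Z_e(u)$ has mean zero and lies in $[1-1/p_e,1]$. Among all such variables, $Z_e^*=1-B_e^p$ maximizes the expectation of every convex function, since it takes only the two endpoint values. Lemma 1 now gives $\mathbb ES\le\mathbb E\,\mathrm{gap}(B^p)\le\varepsilon$. □

### 2.2 The Best Hypothesis Is Rarely Overcharged

The Learner can inflate the expected weight of an example by raising its rate until it is sampled and then leaving it alone. We show that this inflation is paid for by growth in the logarithm of the rate, and that the total growth is small.

An example can enter the training set during a phase in two ways, recorded by

$$I_e=\mathbf 1[a_e<U_e\le b_e,\ U_e<1/2],\qquad J_e=\mathbf 1[a_e<1/2\le b_e].$$

**Lemma 3.** *For every example $e$ and every measurable $\varphi\ge0$,*

$$\mathbb E\big[I_e\,\varphi(U_e)\big]\le2\,\mathbb E\int_{a_e}^{b_e}\varphi(u)\,du .$$

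*This remains true if $b$ denotes the rates at an earlier stopping time, determined by the path of the rates up to that time.*

*Proof.* Assume $a_e<1/2$, since otherwise $I_e=0$. Fix the Learner's coins and all $U_{e'}$ with $e'\neq e$. All values $U_e\ge1/2$ give the same run. Let $b^\circ$ be the value of $b_e$ in that run.

If $U_e=u\in(a_e,1/2)$, the actual run agrees with this one until $q_e$ reaches $u$. So $I_e=1$ exactly when $u\le b^\circ$, and the left side is at most $\int_{a_e}^{b^\circ}\varphi$. The right side is at least this large, because $b_e=b^\circ$ with probability at least $1/2$. □

Fix $\gamma,\kappa\in(0,1)$ and let $\Lambda=1+2\ln(1+T/\kappa)$. We say that a phase *fails* if every hypothesis returned in it has $\gamma L(h)>\beta\,\mathrm{OPT}$.

**Lemma 4.** *Each phase has random variables $V\in[0,1]$ and $C\in[0,2]$, determined by its end, such that:*

*(i) $\mathbb E[V+C]\ge1-\gamma-\kappa$;*

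*(ii) if the phase fails, then $V\le D_++C$;*

*(iii) the variables $C$ of all phases sum to at most $\Lambda$.*

*Proof.* Write $\ell_{\tilde h}=\mathrm{OPT}\cdot\pi$, where $\pi$ is a probability vector (arbitrary if $\mathrm{OPT}=0$). The sums below run over the examples with $\pi_e>0$. Let $\varphi_e(u)=\mathbf 1[u>\kappa\pi_e]/u$. During the phase we track

$$\Phi(q)=\sum_e\pi_e\Big(2\int_{a_e}^{q_e}\varphi_e(u)\,du+\mathbf 1[a_e<1/2\le q_e]\Big).$$

As a function of time, $\Phi$ is nondecreasing and right-continuous, with jumps of size at most $1$. For the analysis only, cut the phase at the first time that $\Phi\ge1$, or at its end if this never happens. In this proof, $b$, $I_e$ and $J_e$ refer to the cut. Set $C=\Phi(b)$, so that $C\le2$.

To prove (iii), let $q$ be the rates at the end of the algorithm. The uncut values of $\Phi$ telescope. Their sum is at most

$$1+2\sum_e\pi_e\ln\Big(1+\frac{q_e}{\kappa\pi_e}\Big)\le1+2\ln\Big(1+\frac T\kappa\Big),$$

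by Jensen's inequality and $|q|\le T$.

To prove (i), define

$$A=\sum_e\pi_e\big(Y_e(a_e)+I_e\varphi_e(U_e)+J_e\big).$$

Lemma 3 gives $\mathbb EA\le1+\mathbb EC$. Let $\mathcal E$ be the event that $U_e>\kappa\pi_e$ for every $e$. It has probability at least $1-\kappa$. Set $V=(1-\gamma A)_+\mathbf 1_{\mathcal E}$. Then

$$\mathbb EV\ge1-\gamma\,\mathbb EA-\kappa\ge1-\gamma-\kappa-\mathbb EC.$$

To prove (ii), we may assume that $\mathcal E$ holds and $C<1$, since otherwise the claim is immediate. The cut is then the end of the phase. A weight never increases after its example has entered, so in every round

$$w_e^t\le Y_e(a_e)+I_e/U_e+J_e.$$

On $\mathcal E$ this gives $\langle w^t,\pi\rangle\le A$. If the phase fails, the Learner's guarantee implies

$$\langle w^t,f_{h_t}\rangle\le\frac{\beta\,\mathrm{OPT}}{L(h_t)}\,\langle w^t,\pi\rangle\le\gamma A .$$

A failing phase returns no hypothesis of zero loss, so its durations sum to $\Delta$. Therefore $D\ge1-\gamma A$, and $V\le D_+$. □

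**Proof of Theorem 1.** Let $p$ be $\varepsilon$-safe, and take $\gamma=1-\varepsilon-\delta$ and $\kappa=\delta/2$. It suffices that some phase does not fail.

The quantity $V-P-S-C$ is always at most $1$. By Lemmas 2 and 4, it is at most $0$ in a failing phase. Hence

$$\Pr(\text{the phase does not fail})\ge\mathbb E[V-P-S-C]\ge\frac\delta2-\mathbb E[2C+P].$$

Let $F_j$ be the event that the first $j$ phases fail, and let $r_j=\Pr(F_j)$. Indexing the variables by their phase, we get

$$r_{j-1}-r_j\ge\frac\delta2\,r_{j-1}-\mathbb E\big[(2C_j+P_j)\mathbf 1_{F_{j-1}}\big].$$

Sum over $j$ and use $r_{j-1}\ge r_M$. This gives $1\ge\delta Mr_M/2-2\Lambda-|p|M/T$. Since $\Lambda\ge1$,

$$r_M\le\frac{6\Lambda}{\delta M}+\frac{2|p|}{\delta T}.$$

Taking the infimum over safe $p$, we obtain $r_M\le1/8+1/8$.

It remains to count examples and rounds. An example used in a phase has $U_e\le a_e$, or $I_e=1$, or $b_e\ge1/2$. The expected numbers of examples of these three kinds are at most $T-\Delta$, $2\Delta$ and $2T$. The second bound is Lemma 3 with $\varphi=1$. So each phase sends at most $4T$ examples in expectation.

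Every round except the last one of its phase ends when a new example enters. Over all phases, the $I_e$ sum to at most $2T$ in expectation, and the $J_e$ always sum to at most $2T$. This gives the bound $4T+M$ on the expected number of rounds. □

### 2.3 Making the Algorithm Agnostic to the Sampling Number

The Teacher can compute the deficits, so it can use them to decide when to stop. Let $\mathcal A_{\rm stop}$ call $\mathcal A_{\rm loss}$ for $i=1,2,\dots$ with parameters

$$T_i=2^i,\qquad M_i=\lceil\Lambda_i/\varepsilon\rceil,\qquad\text{where }\Lambda_i=1+2\ln(1+T_i/\varepsilon).$$

Call $i$ is *accepted* if it finds a hypothesis of zero loss, or if its deficits satisfy $\sum_j(D_j)_+\le3\varepsilon M_i$. The algorithm returns the output of the first accepted call.

**Theorem 2.** *Consider the model of Section 1.1 and let $0<\varepsilon\le1/30$. With probability at least $0.99$, $\mathcal A_{\rm stop}$ returns a hypothesis of loss at most $(1+30\varepsilon)\beta\,\mathrm{OPT}$. In expectation, it sends $O(\varepsilon^{-2}s_\varepsilon\log(s_\varepsilon/\varepsilon))$ examples and uses $O(\varepsilon^{-1}(s_\varepsilon+\log^2(s_\varepsilon/\varepsilon)))$ rounds.*

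*Proof.* Note that $\varepsilon M_i\ge\Lambda_i\ge i+7$.

We first bound the probability of accepting a bad output. Apply Lemma 4 with $\gamma=1-15\varepsilon$ and $\kappa=\varepsilon$. The variables $Q_j=V_j+C_j$ lie in $[0,3]$ and have conditional mean at least $14\varepsilon$. By convexity,

$$\mathbb E\big[e^{-Q_j/3}\mid\text{past}\big]\le1-(1-1/e)\frac{14\varepsilon}3\le e^{-2.9\varepsilon}.$$

If call $i$ is accepted although all its phases fail, then Lemma 4 gives

$$\sum_jQ_j\le3\varepsilon M_i+2\Lambda_i\le5\varepsilon M_i.$$

By Markov's inequality applied to $\prod_je^{-Q_j/3}$, this has probability at most $e^{(5/3-2.9)\varepsilon M_i}\le e^{-i-7}$. These probabilities sum to less than $0.01$. Since $1/\gamma\le1+30\varepsilon$, the bound on the loss follows.

For the cost, fix an $\varepsilon$-safe $p$ with $|p|\le2s_\varepsilon$. Let $i_0$ be the first index with $T_{i_0}\ge2s_\varepsilon/\varepsilon$. In a call $i\ge i_0$, the variables $P_j$ of Lemma 2 sum to at most $\varepsilon M_i$. The call can therefore be rejected only if $\sum_jS_j>2\varepsilon M_i$. Since $\mathbb E[2^{S_j}\mid\text{past}]\le e^{\varepsilon}$, this has conditional probability at most $(e/4)^{\varepsilon M_i}\le1/8$.

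The cost bounds of Theorem 1 grow by a factor of at most $4$ from one call to the next. Hence the expected number of examples is $O(T_{i_0}M_{i_0})$, and the expected number of rounds is $O(T_{i_0}+i_0M_{i_0})$. □

## 3 Bounds for Specific Learners

To apply Theorem 2 to a class, it suffices to show that safe probabilities exist. The Teacher never needs to know them.

In classification, call a set of examples *non-redundant* if each of its members is the only error, within the set, of some hypothesis. This is the condition that [6] uses to certify that a teaching set is minimal. Let $r\ge1$ be the largest size of a non-redundant set.

For binary labels, $r$ is at most the star number of $\mathcal H$ [13] plus one, however noisy the labels are. Indeed, delete one member of a non-redundant set. The hypothesis that witnessed it is correct on all the rest, and so is the center of a star. For example, $r\le3$ for thresholds on a line.

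**Theorem 3.** *For $0<\varepsilon\le1/30$, the expected number of examples sent by $\mathcal A_{\rm stop}$ is:*

*(a) $\tilde O(d\,\varepsilon^{-4})$ for least squares, where $\ell_h(e)=(\langle x_e,h\rangle-y_e)^2$, $\mathcal H$ is any subset of $\mathbb R^d$, and the features $x_e$ are unknown to the Teacher;*

*(b) $\tilde O(K\varepsilon^{-4}\min\{\sqrt K,\varepsilon^{-2}\})$ for Euclidean $K$-means in any dimension;*

*(c) $O(r\,\varepsilon^{-4}\log^8m)$ for classification with $m\ge2$ examples.*

*Here $\tilde O$ hides factors polylogarithmic in $d$, $K$ and $1/\varepsilon$.*

No bound in terms of $r$ can be smaller than $r$. To see this, let the dataset be a non-redundant set, and let the class consist of its $r$ witnesses and one correct hypothesis. An adversarial Learner can then return a witness until every example has been sent.

Coreset bounds are usually stated for sampling with replacement, so we begin with a conversion.

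**Lemma 5.** *Let $W$ be obtained by making $N$ independent draws from a distribution $\mu$ on $\mathcal X$, where each draw of $e$ contributes weight $1/(N\mu_e)$. If $\mathbb E\,\mathrm{gap}(W)\le\varepsilon$, then $s_{2\varepsilon}\le\max\{2N,4/\varepsilon^2\}$.*

*Proof.* Let $N'=\max\{2N,4/\varepsilon^2\}$. Make $\nu\sim\mathrm{Poisson}(N')$ draws, each contributing weight $1/(N'\mu_e)$, and call the result $W'$.

Given $\nu\ge N$, the vector $W'$ is $\nu/N'$ times an average of vectors distributed as $W$, one for each $N$-subset of the draws. By convexity and monotonicity, its expected gap is at most $\varepsilon+(1-\nu/N')_+$. Given $\nu<N$, its gap is at most $1\le2(1-\nu/N')$. Hence

$$\mathbb E\,\mathrm{gap}(W')\le\varepsilon+2\,\mathbb E(1-\nu/N')_+\le\varepsilon+2/\sqrt{N'}\le2\varepsilon.$$

The coordinates of $W'$ are independent and distributed as $\mathrm{Poisson}(\lambda_e)/\lambda_e$, where $\lambda_e=N'\mu_e$. Replace them one at a time by $B_e^p$, with $p_e=\min\{1,\lambda_e\}$. We check that this does not increase the expected gap.

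For $\lambda_e\ge1$, this is Jensen's inequality. For $0<\lambda_e<1$, it holds because a convex function lies, at every nonnegative integer, on or above the line through its values at $0$ and $1$. For $\lambda_e=0$, take $p_e$ arbitrarily small and use monotonicity. □

For classification we use the decomposition theorem of Brakensiek and Guruswami. Their parameter NRD is our $r$.

**Lemma 6 ([5, Theorem 4.16]).** *For every positive integer $z$ and every $\lambda\ge1$, there is a set $R\subseteq\mathcal X$ of size $O(\lambda r\log m)$ such that the sets $wrong(h)\setminus R$ with $L(h)\le z$ take at most $m\exp(O(z\log^2m/\lambda))$ distinct values.*

**Proof of Theorem 3.** (a) Sample according to the leverage scores of the vectors $(x_e,y_e)\in\mathbb R^{d+1}$. With $O(d\varepsilon^{-2}\log(d/\varepsilon))$ draws, this gives an $\varepsilon$-coreset with probability at least $1-\varepsilon$ [20, 21]. The expected gap is then at most $2\varepsilon$. Apply Lemma 5, rescale $\varepsilon$, and use Theorem 2.

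(b) Bansal et al. [3, Theorem 1 and inequality (3)] give a distribution for which $\tilde O(K\varepsilon^{-2}\min\{\sqrt K,\varepsilon^{-2}\})$ draws make the expected worst relative error at most $\varepsilon$. We conclude as in (a).

(c) We may assume $\varepsilon\ge1/m$, since no Teacher sends more than $m$ examples. As $s_\varepsilon\le m$, it suffices to prove $s_\varepsilon=O(r\varepsilon^{-2}\log^7m)$.

Fix a power of two $z\le2m$, and consider the hypotheses with $z/2<L(h)\le z$. For $\lambda=1,2,4,\dots,z$, let $R_\lambda$ be the set given by Lemma 6. Let $R_{2z}$ be the union of the error sets of these hypotheses. In a minimal subfamily with this union, every set has a private example. These private examples form a non-redundant set, so $|R_{2z}|\le rz$.

For $\lambda=1,2,4,\dots,2z$, define the layer $X_\lambda=R_\lambda\setminus\bigcup_{\lambda'<\lambda}R_{\lambda'}$. The layers are disjoint and cover all the error sets under consideration. Layer $X_\lambda$ has $O(\lambda r\log m)$ examples. For $\lambda\ge2$ it avoids $R_{\lambda/2}$, so the error sets have $\exp(O(z\log^2m/\lambda))$ distinct intersections with it.

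On $X_\lambda$ we require

$$p_e\ge\rho_\lambda:=\min\Big\{1,\ \frac{c\log^4m}{\varepsilon^2\lambda}\Big\},$$

where $c$ is a large constant. Let $p$ be the smallest vector that meets these requirements for all $z$ and has all entries at least $1/m$. There are $O(\log^2m)$ pairs $(z,\lambda)$, so $|p|=O(r\varepsilon^{-2}\log^7m)$.

Layers with $\rho_\lambda=1$, including $X_1$, are counted exactly. In any other layer, fix the intersection of an error set with that layer. Its sampled weight is a sum of independent nonnegative variables whose second moments total at most $z/\rho_\lambda$. By the Chernoff lower-tail bound, this weight falls short of its mean by more than $x$ with probability at most $\exp(-\rho_\lambda x^2/(2z))$.

Take $x=\varepsilon z/(4\log_2m+12)$. The exponent is then $\Omega(cz\log^2m/\lambda)$. For large $c$, a union bound over all intersections, layers and values of $z$ shows that no such shortfall occurs, except with probability $1/(2m)\le\varepsilon/2$.

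For each $z$ there are at most $\log_2m+3$ layers. So, outside this event, every loss is underestimated by at most $\varepsilon z/4\le\varepsilon L(h)/2$. Thus $p$ is $\varepsilon$-safe. □

## 4 Lower Bounds

The following bounds hold for classification with an exact Learner. In each case the instance is drawn from a distribution that the Teacher may know.

**Theorem 4.** *Consider Teachers that must succeed with probability at least $3/4$.*

*(a) Let $s$ be a positive integer, $0<\delta\le1/4$ and $\varepsilon\ge\sqrt{2/s}$. There are instances with $s_\varepsilon\le2s$ on which obtaining loss at most $(1+\delta)\mathrm{OPT}$ requires $\Omega(s/\delta)$ examples in expectation.*

*(b) Let $m$ be even. There are instances in which a single weighted example reproduces every total loss exactly, but obtaining any finite approximation ratio requires $\Omega(m)$ examples in expectation.*

*(c) Suppose, as in [6], that the Learner minimizes its number of errors on all examples received so far, and count repeated examples with multiplicity. Let $s\ge128$ be a multiple of $4$. There are instances with $s_\varepsilon=O(s\varepsilon^{-2}\log(s/\varepsilon))$ for all $\varepsilon\in(0,1)$, on which obtaining loss below $2\,\mathrm{OPT}$ requires $\Omega(s^2)$ examples in expectation.*

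*Proof.* (a) Let $m=\lfloor s/(2\delta)\rfloor\ge2s$, and let $E$ be a uniformly random set of $s$ examples. The error sets are $\mathcal X\setminus E'$ for all $E'\subseteq E$, so $\mathrm{OPT}=m-s$.

Take $p_e=1$ on $E$ and $p_e=s/m$ elsewhere. The gap is at most the relative shortfall of the total weight outside $E$. This total has relative variance at most $2/s$, so $s_\varepsilon\le2s$.

The Learner chooses $E'$ to be the set of members of $E$ sent so far. The Teacher therefore learns only which of its examples lie in $E$. To succeed, it must find at least $s-\delta m\ge s/2$ of them. By symmetry, its first $\lfloor m/8\rfloor$ examples contain at most $s/8$ members of $E$ in expectation. They suffice with probability at most $1/4$. So the Teacher sends more than $m/8$ examples with probability at least $1/2$.

(b) We use the standard adaptive adversary for online set cover [14]. Order the examples, and choose $e^*$ uniformly among the first $m/2$. The error sets are the empty set and all sets of size $m/2$ that contain $e^*$. The example $e^*$ with weight $m/2$ reproduces every loss.

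While $e^*$ is unsent and at most $m/2$ examples have been sent, the Learner errs on the first $m/2$ unsent examples. These answers have zero training loss and do not otherwise depend on $e^*$. So the Teacher finds $e^*$ within its first $\lfloor m/8\rfloor$ examples with probability at most $1/4$. We conclude as in (a).

(c) Take disjoint blocks $E_0,E_1,\dots,E_s$, each with $s$ examples. The error sets are the blocks $E_1,\dots,E_s$, all subsets of $E_0$ of size $s/2$, and $wrong(\tilde h)$. The last of these is a uniformly random subset of $E_0$ of size $s/4$. Only $\tilde h$ has loss below $2\,\mathrm{OPT}$.

To bound $s_\varepsilon$, keep all of $E_0$. Sample each other block uniformly, with $O(\varepsilon^{-2}\log(s/\varepsilon))$ examples in expectation. A Chernoff bound and a union bound show that this is safe.

The Learner breaks ties by a fixed order in which $\tilde h$ comes last. Until $\tilde h$ is returned, the interaction agrees with the one in which $\tilde h$ is absent. Moreover, $\tilde h$ cannot be returned before more than $s/2$ distinct examples of $E_0$ have been sent, because until then some other hypothesis has no training error.

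The first $s/2$ such examples in the run without $\tilde h$ are independent of $\tilde h$. The number of its errors among them has mean $s/8$ and variance at most $s/8$. It is therefore below $s/16$ with probability at most $32/s\le1/4$. Otherwise, $\tilde h$ can be returned only after more than $s/16$ examples from each of $E_1,\dots,E_s$ have been sent. So the Teacher sends more than $s^2/16$ examples with probability at least $1/2$. □

For $\varepsilon\le1/120$ and $s\ge2/\varepsilon^2$, part (a) with $\delta=30\varepsilon$ shows that the guarantee of Theorem 2 can require $\Omega(s_\varepsilon/\varepsilon)$ examples. For fixed $\varepsilon$ in this range, Theorem 2 is thus optimal up to one logarithmic factor. We leave open whether the remaining factor $\varepsilon^{-1}\log(s_\varepsilon/\varepsilon)$ can be removed.
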